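\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\HK}{\mathcal H_K}

\title{A Short Proof of the Learning Rates of\\
Nystr\"om Regularization for Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Dai, Wang and Lin showed that Nystr\"om regularization with sequential
sub-sampling learns geometrically $\tau$-mixing time series at an almost
optimal rate. We give a short, self-contained proof of their theorem. The
deterministic part tests the normal equation against one function. The
probabilistic part applies Markov's inequality to a smoothed norm of one
vector-valued sum. No operator inequality or concentration theorem is imported.
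The resulting bound holds for all positions of the sub-sample simultaneously
and depends more mildly on the confidence level. The same argument gives the
rate for algebraic mixing when the feature map is Lipschitz, and an example
shows that this hypothesis cannot simply be dropped.
\end{abstract}

\section{Introduction}

Long time series are expensive to fit by kernel ridge regression, which solves
a linear system with one unknown per observation. Nystr\"om regularization
\citep{Williams2000,Rudi2015} lowers the cost by keeping only $m$ of the $n$
kernel functions. \citet{Sun2021} proposed to keep $m$ consecutive ones. Their
main theorem says that, for geometrically $\tau$-mixing data and $m$ large
enough, the resulting estimator attains the optimal rate for independent data
\citep{Caponnetto2007} up to a logarithmic factor.

Their proof, which is the only one we know, draws on three sources. The error
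is split into three terms and estimated with the Cordes inequality and two
operator lemmas of \citet{Rudi2015}. The operator products that arise are
treated by the second-order decomposition of \citet{Lin2017} and
\citet{Guo2017}. The remaining random quantities are bounded by the
Banach-valued Bernstein inequality of \citet{Blanchard2019} and their estimates
of effective sample sizes. The purpose of this paper is to prove the theorem
without these tools. There are three points to the paper.

$\bullet$ {\it Deterministic part:} We compare the estimator with the kernel
interpolant of the regression function on the sub-sample. The residual of this
interpolant vanishes on the sub-sample and is orthogonal to the hypothesis
space. These two facts and the normal equation bound the error for every data
set (Proposition~\ref{prop:det}). No formula for the estimator is needed, and
no random operator is inverted.

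$\bullet$ {\it Probabilistic part:} All the randomness enters through averages
of one Hilbert-valued function. We control them by following the exponential of
$(a^2+\|S\|^2)^{1/2}$ along the partial sums $S$. The mixing condition is used
once, on a scalar function (Lemma~\ref{lem:conc}).

$\bullet$ {\it Conclusion:} Under the same assumptions, and with the same
restriction on $m$, we get a slightly stronger theorem. One event serves for all
positions of the sub-sample, and the factor $\log^4(2/\delta)$ is replaced by
one that tends to $1$ as $n\to\infty$ for fixed $\delta$.

Section~2 describes the data and the algorithm. Section~3 lists the assumptions
and states the results. Section~4 compares the argument with earlier work and
credits its ingredients. Section~5 contains the proofs.

\section{Time Series Forecasting via Nystr\"om Regularization}

We work in the setting of \citet{Sun2021}. All references to that paper are to
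its arXiv version of November 2021.

\subsection{$\tau$-mixing sequences}

Let $\mathcal X=[-M,M]^d$ and $\mathcal Z=\mathcal X\times[-M,M]$, with the
Euclidean distance $|z-z'|$. Let $z_t=(x_t,y_t)$, $t\ge1$, be random points of
$\mathcal Z$, and put $\mathcal M_i=\sigma(z_1,\dots,z_i)$. The mixing
coefficient at lag $k$ is
\[
 \tau_k=\sup\big\{E[\zeta\,G(z_{i+k})]-E[\zeta]\,E[G(z_{i+k})]\big\},
\]
where the supremum runs over $i\ge1$, $\mathcal M_i$-measurable $\zeta$ with
$E|\zeta|\le1$, and $1$-Lipschitz $G:\mathcal Z\to\mathbb R$. Taking normalized
indicators for $\zeta$, we see that every Lipschitz $G$ satisfies
\begin{equation}\label{eq:mix}
 E[G(z_{i+k})\mid\mathcal M_i]\le E[G(z_{i+k})]+\operatorname{Lip}(G)\,\tau_k
 \qquad\text{almost surely.}
\end{equation}
Mixing is called geometric or algebraic if, respectively,
\begin{align}
 \tau_k&\le c_0\exp\big(-(b_0k)^{\gamma_0}\big)\quad\text{for all }k\ge1,
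 \label{eq:geo}\\
 \tau_k&\le c_1k^{-\gamma_1}\quad\text{for all }k\ge1,\label{eq:alg}
\end{align}
with positive constants $b_0,c_0,\gamma_0$ or $c_1,\gamma_1$.

\subsection{Nystr\"om regularization with sequential sub-sampling}

Let $K$ be a Mercer kernel on $\mathcal X$, let $(\HK,\|\cdot\|_K)$ be its
reproducing kernel Hilbert space, which is separable, and write
$K_x=K(x,\cdot)$. We identify a stretch of data with its interval of indices.
Thus the sample is $D=\{1,\dots,n\}$, and the sequential sub-samples of size
$m$ are
\[
 D_j^*=\{j,\dots,j+m-1\},\qquad 1\le j\le n-m+1.
\]
For an interval $J\subseteq D$ and $\lambda>0$, let
$\mathcal H_J=\operatorname{span}\{K_{x_t}:t\in J\}$. The Nystr\"om estimator is
\begin{equation}\label{eq:est}
 f_{D,J,\lambda}=\arg\min_{f\in\mathcal H_J}
 \Big\{\frac1n\sum_{t=1}^n(f(x_t)-y_t)^2+\lambda\|f\|_K^2\Big\}.
\end{equation}

\section{Theoretical Behaviors}

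\subsection{Setup and assumptions}

The five assumptions below are those of \citet{Sun2021}, in the same order.

\begin{assumption}
$K(x,x)\le1$ on $\mathcal X$, and the first-order partial derivatives of $K$
are bounded.
\end{assumption}

In particular, $K$ is Lipschitz in each variable. Since
$\|K_x-K_{x'}\|_K^2=K(x,x)-2K(x,x')+K(x',x')$, the estimate
\begin{equation}\label{eq:holder}
 \|K_x-K_{x'}\|_K\le C_K|x-x'|^\alpha,\qquad x,x'\in\mathcal X,
\end{equation}
holds with $\alpha=1/2$ and some constant $C_K$. Smoother kernels, such as the
Gaussian kernel, satisfy it with $\alpha=1$.

\begin{assumption}
All the $z_t$ have the same distribution $\rho$.
\end{assumption}

\begin{assumption}
The sequence $(z_t)$ is $\tau$-mixing with coefficients $\tau_k$.
\end{assumption}

Stationarity is not required. Let $\rho_X$ be the marginal of $\rho$ on
$\mathcal X$, let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, and let
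$f_\rho(x)=\int y\,d\rho(y|x)$ be the regression function. The integral
operator $L_Kf=\int f(x)K_x\,d\rho_X(x)$ acts on $L^2_{\rho_X}$ and on $\HK$.
For $f\in\HK$ we have
$\langle L_Kf,f\rangle_K=\|f\|_\rho^2\le\|f\|_K^2$.

\begin{assumption}
$f_\rho=L_K^rh_\rho$ for some $h_\rho\in L^2_{\rho_X}$ and $1/2\le r\le1$.
\end{assumption}

Put $R=\|h_\rho\|_\rho$. As $L_K^{1/2}$ is a contraction from $L^2_{\rho_X}$ to
$\HK$, we may regard $f_\rho$ as an element of $\HK$, with
\begin{equation}\label{eq:source}
 f_\rho=L_K^{r-1/2}u_\rho,\qquad \|f_\rho\|_K\le\|u_\rho\|_K\le R.
\end{equation}

\begin{assumption}
There are $0<s\le1$ and $C_0\ge1$ such that
$\mathcal N(\lambda):=\operatorname{Tr}\big(L_K(L_K+\lambda)^{-1}\big)
\le C_0\lambda^{-s}$ for all $\lambda>0$.
\end{assumption}

We write $A\lesssim A'$ if $A\le CA'$, where $C$ depends only on $d,M,R$ and the
constants and exponents in the hypotheses. In particular, $C$ never depends on
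$n,m,j,\lambda$ or $\delta$. We write $A\asymp A'$ if
$A\lesssim A'\lesssim A$.

\subsection{Learning rate analysis}

The main result concerns geometric mixing.

\begin{theorem}\label{thm:geo}
Suppose that Assumptions 1--5 and \eqref{eq:geo} hold. Let $2\le m\le n$ and
$0<\delta\le1/2$, and put $\nu=n/(\log n)^{1/\gamma_0}$. If
\begin{equation}\label{eq:param}
 \lambda\asymp\nu^{-\frac1{2r+s}}\qquad\text{and}\qquad
 m\ge\nu^{\frac{s+1}{2r+s}}(\log m)^{1/\gamma_0},
\end{equation}
then, with probability at least $1-\delta$,
\begin{align}
 \max_{1\le j\le n-m+1}\|f_{D,D_j^*,\lambda}-f_\rho\|_\rho
 &\lesssim\nu^{-\frac r{2r+s}}\Big(1+\lambda^s\log\frac1\delta\Big)^4
 \label{eq:sharp}\\
 &\lesssim n^{-\frac r{2r+s}}(1+\log n)^{\frac r{(2r+s)\gamma_0}}
 \log^4\frac2\delta.\label{eq:orig}
\end{align}
\end{theorem}

The bound \eqref{eq:orig} is the main theorem of \citet[Section 3.2]{Sun2021}.
Their statement omits the minus sign in the exponent of $\lambda$, which is
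present in their proof. It also leaves $m\ge2$ implicit; for $m=1$ the
restriction on $m$ would be empty. Their proof provides an event of probability
$1-\delta$ for each fixed $j$. Here the event does not depend on $j$, so the
sub-sample may be chosen after looking at the data.

The second result concerns algebraic mixing.

\begin{theorem}\label{thm:alg}
Suppose that Assumptions 1--5 and \eqref{eq:alg} hold, and that
\eqref{eq:holder} holds with some $\alpha\in[1/2,1]$. Put
$\gamma=\alpha\gamma_1$ and $\beta=2\gamma(2r+s)+2r+1$. If
$0<\delta\le1/2$, $\lambda=n^{-2\gamma/\beta}$ and
$n^{(2\gamma(s+1)+2)/\beta}\le m\le n$, then, with probability at least
$1-\delta$,
\[
 \max_{1\le j\le n-m+1}\|f_{D,D_j^*,\lambda}-f_\rho\|_\rho
 \lesssim n^{-2\gamma r/\beta}\log^4\frac2\delta.
\]
\end{theorem}

For $\alpha=1$ these are the parameters and the rate in the second theorem of
\citet[Section 3.2]{Sun2021}. That theorem is stated under Assumptions 1--5
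alone. Its proof, however, quotes Lemma 4.1 of \citet{Blanchard2019}, which is
proved for kernels with a bounded \emph{mixed} derivative, a condition used
there to obtain $\alpha=1$. The distinction is immaterial for
Theorem~\ref{thm:geo}, but it matters for algebraic mixing.

\begin{proposition}\label{prop:example}
There are a kernel and a sequence satisfying Assumptions 1--5 and
\eqref{eq:alg} for which the conclusion of Theorem~\ref{thm:alg} with
$\gamma=\gamma_1$ is false.
\end{proposition}

\section{Related Work}

We discuss the two halves of the proof in turn.

\subsection{Error estimates for Nystr\"om regularization}

The analysis of \citet{Rudi2015} starts from an explicit operator formula for
the estimator and separates sample, approximation and computational errors.
\citet{Sun2021} follow this route. They need a singular value decomposition of
the sampling operator, an inequality for projections, an inequality for
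fractional powers and partial isometries, the Cordes inequality, and the
second-order decomposition. Proposition~\ref{prop:det} replaces all five. Its
only spectral ingredient is a scalar inequality applied to the deterministic
operator $L_K$.

The ideas behind that proposition are classical. Testing a variational equation
against the difference between its solution and an approximant is the method of
the C\'ea and Strang lemmas for finite elements \citep{Ciarlet1978}. Our bound
for the interpolant is the Aubin--Nitsche duality argument, known in kernel
interpolation as superconvergence \citep{Schaback2018,Karvonen2025}. For
independent data and convex losses, \citet{DellaVecchia2024} also compare the
Nystr\"om estimator with a projection of the target, using empirical process
theory. The normalization by $(L_K+\lambda)^{-1/2}$ is standard
\citep{Caponnetto2007}. What we add is the observation that one bilinear
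estimate, \eqref{eq:key} below, supplies everything that these arguments need,
however large its constant is.

\subsection{Concentration for weakly dependent samples}

The closest result to Lemma~\ref{lem:conc} is the inequality of
\citet{Blanchard2019}, which covers smooth Banach spaces and more general
mixing conditions. From them and from \citet{Hang2017} we take the splitting of
time into arithmetic progressions, followed by conditioning one step at a time.
Exponential potentials for vector sums are also well established: see
\citet{Pinelis1994}, who uses the hyperbolic cosine of the norm. Related
reductions of vector martingales to scalar ones appear in \citet{Rakhlin2017}
and \citet{Cutkosky2021}. The Lipschitz envelope in our proof is the formula of
\citet{McShane1934}.

\citet{Blanchard2019} expand the norm itself to second order. We use the
familiar smoothing $(a^2+\|S\|^2)^{1/2}$, for which the expansion is a one-line
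identity. This identity also separates the total variance from the variance in
a single direction, as is known to be possible for martingales (see, for
example, \citealp[Proposition 4.6]{Janz2026}). Because of this separation, a
union bound over all sub-samples costs only a constant factor.

\section{Proofs}

We first bound the error by an empirical difference, then bound that
difference, and finally choose the parameters. The last subsection proves
Proposition~\ref{prop:example} and is not needed for the theorems.

\subsection{Error estimate based on one empirical difference}

For a function $F$ on $\mathcal Z$ and a nonempty interval $I\subseteq D$,
write $E_IF=|I|^{-1}\sum_{t\in I}F(z_t)$ and $E_\rho F=\int F\,d\rho$. For
$f\in\HK$, put
\[
 \|f\|_\lambda^2=\|f\|_\rho^2+\lambda\|f\|_K^2=\|(L_K+\lambda)^{1/2}f\|_K^2,
 \qquad
 \|f\|_I^2=E_I[f(x)^2]+\lambda\|f\|_K^2 .
\]
Let $p_x=(L_K+\lambda)^{-1/2}K_x$. In the Hilbert tensor product
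$\HK\otimes(\HK\oplus\mathbb R)$, define
\[
 \psi(x,y)=p_x\otimes(K_x,y),\qquad \eta_I=\|E_I\psi-E_\rho\psi\|.
\]
The inner product of $\psi(x,y)$ with $\big((L_K+\lambda)^{1/2}f\big)\otimes(g,c)$
equals $f(x)(g(x)+cy)$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
 \big|(E_I-E_\rho)[f(x)(g(x)+cy)]\big|\le\eta_I\|f\|_\lambda(\|g\|_K+|c|)
 \qquad\text{for all }f,g\in\HK,\ c\in\mathbb R.
\end{equation}

\begin{proposition}\label{prop:det}
Suppose that \eqref{eq:source} holds. For any data, any interval $J\subseteq D$
and any $\lambda>0$, put $q=1+\lambda^{-1/2}\max\{\eta_D,\eta_J\}$. Then
\[
 \|f_{D,J,\lambda}-f_\rho\|_\lambda\le(1+R)\,q^2\eta_D+3R\,q^4\lambda^r.
\]
\end{proposition}

\begin{proof}
We begin with two inequalities, valid for all $f\in\HK$ and $I\in\{D,J\}$:
\begin{equation}\label{eq:two}
 \|f\|_\lambda\le q\|f\|_I,\qquad
 \lambda|\langle f_\rho,f\rangle_K|\le R\lambda^r\|f\|_\lambda .
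\end{equation}
For the first, we may assume $\|f\|_I<\|f\|_\lambda$. Then \eqref{eq:key} and
$\sqrt\lambda\|f\|_K\le\|f\|_I$ give
\[
 \|f\|_\lambda^2\le\|f\|_I^2+\eta_I\|f\|_\lambda\|f\|_K
 \le q\|f\|_\lambda\|f\|_I .
\]
For the second, \eqref{eq:source} gives
$|\langle f_\rho,f\rangle_K|\le R\|L_K^{r-1/2}f\|_K$, and
$\lambda\sigma^{r-1/2}\le\lambda^r(\sigma+\lambda)^{1/2}$ for every eigenvalue
$\sigma\ge0$ of $L_K$, because $1/2\le r\le1$.

Write $f_\rho=g+g^\perp$, where $g$ is the orthogonal projection of $f_\rho$
onto $\mathcal H_J$ in $\HK$. For $t\in J$ we have
$g^\perp(x_t)=\langle g^\perp,K_{x_t}\rangle_K=0$. So \eqref{eq:two} yields
\[
 \|g^\perp\|_\lambda^2\le q^2\|g^\perp\|_J^2=q^2\lambda\|g^\perp\|_K^2
 =q^2\lambda\langle f_\rho,g^\perp\rangle_K\le q^2R\lambda^r\|g^\perp\|_\lambda,
\]
that is, $\|g^\perp\|_\lambda\le q^2R\lambda^r$.

Now let $w=f_{D,J,\lambda}-g\in\mathcal H_J$. At the minimizer, the derivative
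of the objective in \eqref{eq:est} in the direction $w$ vanishes:
\[
 E_D[w(x)(w(x)+g(x)-y)]+\lambda\langle w+g,w\rangle_K=0.
\]
We have $E_\rho[w(x)(y-g(x))]=\langle w,g^\perp\rangle_\rho$,
$\langle g,w\rangle_K=\langle f_\rho,w\rangle_K$ and $\|g\|_K\le R$. With
\eqref{eq:key} and \eqref{eq:two}, this gives
\begin{align*}
 q^{-2}\|w\|_\lambda^2\le\|w\|_D^2
 &=(E_D-E_\rho)[w(x)(y-g(x))]+\langle w,g^\perp\rangle_\rho
   -\lambda\langle f_\rho,w\rangle_K\\
 &\le\big((1+R)\eta_D+q^2R\lambda^r+R\lambda^r\big)\|w\|_\lambda .
\end{align*}
Since $f_{D,J,\lambda}-f_\rho=w-g^\perp$ and $q\ge1$, the proposition follows.
\end{proof}

\subsection{Bound for the empirical difference}

\begin{lemma}\label{lem:conc}
Suppose that Assumptions 2 and 3 hold. Let $H$ be a separable Hilbert space,
$a\ge1$, $v>0$ and $0<\alpha\le1$. Let $\xi:\mathcal Z\to H$ satisfy
$\|\xi(z)-\xi(z')\|\le\Lambda|z-z'|^\alpha$ and
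\[
 \|\xi\|\le1,\qquad E_\rho\xi=0,\qquad E_\rho\|\xi\|^2\le av,\qquad
 \sup_{\|u\|\le1}E_\rho\langle u,\xi\rangle^2\le v .
\]
Fix an integer $k\ge1$ and $0<\delta<1$, and put $\mu=3v+6\Lambda\tau_k^\alpha$.
With probability at least $1-\delta$, every nonempty interval $I\subseteq D$
satisfies
\[
 \|E_I\xi\|\le\mu+\frac k{|I|}\Big(a+\log\frac{n^2}\delta\Big).
\]
\end{lemma}

\begin{proof}
The function $\Phi(S)=(a^2+\|S\|^2)^{1/2}$ is $1$-Lipschitz on $H$. Fix
$S\in H$, and put $u=S/\Phi(S)$ and $\Delta(z)=\Phi(S+\xi(z))-\Phi(S)$. Then
$\|u\|\le1$ and $|\Delta|\le\|\xi\|\le1$. Expanding
$(\Phi(S)+\Delta)^2=a^2+\|S+\xi\|^2$ gives
\[
 \Delta=\langle u,\xi\rangle+\frac{\|\xi\|^2-\Delta^2}{2\Phi(S)} ,
\]
and the last term lies between $0$ and $\|\xi\|^2/(2a)$. Therefore
$E_\rho\Delta\le v/2$ and
$E_\rho\Delta^2\le2v+E_\rho\|\xi\|^4/(2a^2)\le5v/2$. Since
$e^t\le1+t+t^2$ for $|t|\le1$, the function $G=e^\Delta$ satisfies
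$E_\rho G\le1+3v$.

We now apply the mixing condition to a Lipschitz approximation of $G$. For any
$\theta>\tau_k$,
\[
 |G(z)-G(z')|\le3\Lambda|z-z'|^\alpha
 \le3\Lambda\theta^\alpha+3\Lambda\theta^{\alpha-1}|z-z'| .
\]
Hence $\widetilde G(z)=\inf_{z'}\{G(z')+3\Lambda\theta^{\alpha-1}|z-z'|\}$,
which is $3\Lambda\theta^{\alpha-1}$-Lipschitz, lies between
$G-3\Lambda\theta^\alpha$ and $G$. By \eqref{eq:mix} for $\widetilde G$, we get
$E[G(z_{i+k})\mid\mathcal M_i]\le1+3v+6\Lambda\theta^\alpha$. Letting
$\theta\downarrow\tau_k$ and using $1+\mu\le e^\mu$, we obtain
\begin{equation}\label{eq:step}
 E\big[e^{\Phi(S+\xi(z_{i+k}))}\mid\mathcal M_i\big]\le e^{\mu}e^{\Phi(S)}
 \qquad\text{almost surely.}
\end{equation}
This remains true for a bounded $\mathcal M_i$-measurable $S$, which is a
uniform limit of countably valued ones.

Let $P\subseteq D$ be an arithmetic progression with step $k$, and let
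$S_P=\sum_{t\in P}\xi(z_t)$. Remove the terms of $S_P$ one at a time by
\eqref{eq:step}, starting with the latest. For the earliest term use
$E_\rho G\le e^\mu$ with $S=0$. The result is
\[
 Ee^{\|S_P\|}\le Ee^{\Phi(S_P)}\le e^{a+\mu|P|}.
\]
There are at most $n^2$ such progressions. By Markov's inequality, with
probability at least $1-\delta$ all of them satisfy
$\|S_P\|\le\mu|P|+a+\log(n^2/\delta)$. Every interval is a disjoint union of at
most $k$ of them, and the triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:eta}
Suppose that Assumptions 1--3 and 5 hold, and that \eqref{eq:holder} holds with
some $\alpha\in[1/2,1]$. Let $0<\varepsilon\le\sqrt\lambda\le1$, $k\ge1$ and
$0<\delta<1$. With probability at least $1-\delta$, every nonempty interval
$I\subseteq D$ satisfies
\[
 \eta_I\lesssim\varepsilon+\frac{\tau_k^\alpha}{\sqrt\lambda}
 +\frac{k}{\varepsilon\lambda^s|I|}\Big(1+\lambda^s\log\frac n\delta\Big),
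\]
with a constant that does not depend on $\varepsilon$, $k$ or $I$.
\end{lemma}

\begin{proof}
Let $B=1+M$, so that $\|(K_x,y)\|\le B$. From the definition of $p_x$,
\[
 \|p_x\|_K\le\lambda^{-1/2},\qquad
 E_\rho\langle u,p_x\rangle_K^2=\langle u,L_K(L_K+\lambda)^{-1}u\rangle_K
 \le\|u\|_K^2,\qquad
 E_\rho\|p_x\|_K^2=\mathcal N(\lambda).
\]
Thus $\|\psi\|\le B\lambda^{-1/2}$ and
$E_\rho\|\psi\|^2\le B^2C_0\lambda^{-s}$. Any tensor can be written as
$U=\sum_iu_i\otimes e_i$, where $(e_i)$ is an orthonormal basis of
$\HK\oplus\mathbb R$. By the Cauchy--Schwarz inequality,
\[
 E_\rho\langle U,\psi\rangle^2\le B^2\sum_iE_\rho\langle u_i,p_x\rangle_K^2
 \le B^2\|U\|^2 .
\]
Moreover, by \eqref{eq:holder} and the boundedness of $\mathcal Z$,
\[
 \|\psi(z)-\psi(z')\|\le\lambda^{-1/2}\big((B+1)\|K_x-K_{x'}\|_K+|y-y'|\big)
 \lesssim\lambda^{-1/2}|z-z'|^\alpha .
\]
Centering does not increase second moments. So Lemma~\ref{lem:conc} applies to
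$\xi=\varepsilon(\psi-E_\rho\psi)/(2B)$ with $v=\varepsilon^2$,
$a=C_0\lambda^{-s}$ and $\Lambda\lesssim\varepsilon\lambda^{-1/2}$. It remains
to note that $\eta_I=2B\|E_I\xi\|/\varepsilon$.
\end{proof}

\subsection{Error analysis}

Both rates follow from one statement about general mixing coefficients.

\begin{theorem}\label{thm:general}
Suppose that Assumptions 1--5 hold, and that \eqref{eq:holder} holds with some
$\alpha\in[1/2,1]$. Let $0<\lambda\le1$ and $0<\delta\le1/2$, and let $k,\ell$
be positive integers with
\begin{equation}\label{eq:lags}
 \tau_k^\alpha\lesssim\lambda^{r+1/2},\qquad k\lesssim n\lambda^{2r+s},\qquad
 \tau_\ell^\alpha\lesssim\lambda,\qquad \ell\lesssim m\lambda^{1+s}.
\end{equation}
Put $T=1+\lambda^s\log(n/\delta)$. Then, with probability at least $1-\delta$,
\[
 \max_{1\le j\le n-m+1}\|f_{D,D_j^*,\lambda}-f_\rho\|_\lambda
 \lesssim\lambda^rT^4 .
\]
\end{theorem}

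\begin{proof}
Use Lemma~\ref{lem:eta} twice, with $\delta/2$ in place of $\delta$. The choice
$\varepsilon=\lambda^r$ with lag $k$ gives $\eta_D\lesssim\lambda^rT$. The choice
$\varepsilon=\sqrt\lambda$ with lag $\ell$ gives
$\eta_{D_j^*}\lesssim\sqrt\lambda\,T$ for all $j$. Hence $q\lesssim T$ in
Proposition~\ref{prop:det} for every $J=D_j^*$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Since $\sqrt n\lesssim\nu\lesssim n$, we have $\lambda^s\log n\lesssim1$. In
particular $\lambda\lesssim1$, so \eqref{eq:sharp} implies \eqref{eq:orig}. If
$\lambda>1$, comparison with $f=0$ in \eqref{eq:est} gives
$\|f_{D,D_j^*,\lambda}\|_K\le M$. The error is then at most
$2M\le2M\lambda^r$, and \eqref{eq:sharp} holds.

Let $\lambda\le1$. We check \eqref{eq:lags} for $\alpha=1/2$ and
$k=\ell=\lceil(2\log n)^{1/\gamma_0}/b_0\rceil$. By \eqref{eq:geo} and
\eqref{eq:param},
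\[
 \tau_k^{1/2}\lesssim n^{-1}\lesssim\lambda^{2r+s}\le\lambda^{r+1/2}\le\lambda,
 \qquad k\lesssim(\log n)^{1/\gamma_0}\asymp n\lambda^{2r+s}.
\]
As $m\ge2$ and $\frac{s+1}{2r+s}\ge\frac12$, condition \eqref{eq:param} gives
$m\gtrsim n^{1/4}$, and hence $\log n\lesssim\log m$. Using \eqref{eq:param}
again, we get $\ell\lesssim(\log m)^{1/\gamma_0}\lesssim m\lambda^{1+s}$. Thus
Theorem~\ref{thm:general} applies, and $T\lesssim1+\lambda^s\log(1/\delta)$
gives \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The hypotheses give $\tau_k^\alpha\lesssim k^{-\gamma}$,
$n\lambda^{2r+s}=\lambda^{-(r+1/2)/\gamma}$ and
$m\lambda^{1+s}\ge\lambda^{-1/\gamma}$. So \eqref{eq:lags} holds with
$k=\lceil\lambda^{-(r+1/2)/\gamma}\rceil$ and
$\ell=\lceil\lambda^{-1/\gamma}\rceil$. Since $\lambda^s\log n\lesssim1$, we
have $T\lesssim\log(2/\delta)$, and Theorem~\ref{thm:general} gives the claim.
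\end{proof}

\subsection{A counterexample for algebraic mixing}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Take $d=M=1$ and $n_0=0$. For $i\ge1$, let $\omega_i=2^{2^i}$,
$n_i=\omega_i^{10}$, $\sigma_i=n_i^{-1/9}$ and
$\phi_i(x)=\sin(\pi\omega_ix)$. The kernel
$K(x,x')=\sum_i\sigma_i\phi_i(x)\phi_i(x')$ satisfies Assumption 1, because
$\sum_i\sigma_i\le1$ and $\sum_i\sigma_i\omega_i<\infty$.

Let $\chi_i$ equal $1$ where $\phi_i\ge0$ and $-1$ elsewhere. Take uniform
points $x_t\in[-1,1]$ and fair signs $\varepsilon_i$, all independent, and set
\[
 y_t=\varepsilon_i\chi_i(x_t)\qquad\text{for }n_{i-1}<t\le n_i .
\]
Each $z_t$ consists of a uniform point and an independent fair sign. Thus
$f_\rho=0$, and Assumptions 2, 4 and 5 hold with $r=1/2$ and $s=C_0=1$.

Let $G$ be $1$-Lipschitz, so that $G_0(x)=(G(x,1)-G(x,-1))/2$ is
$1$-Lipschitz too, and let $n_{i-1}<t\le n_i$. Given all the signs and
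$x_1,\dots,x_{t-1}$, the expectation of $G(z_t)$ equals
$E_\rho G+\varepsilon_i\int\chi_iG_0\,d\rho_X$. The interval $[-1,1]$ consists
of $\omega_i$ periods of $\chi_i$. On each of them $\chi_i$ has mean zero, and
$G_0$ is within $1/\omega_i$ of its value at the midpoint. The integral is
therefore at most $1/\omega_i\le t^{-1/10}$ in absolute value. Hence
$\tau_k\le k^{-1/10}$.

With $\gamma=\gamma_1=1/10$, the parameters in Theorem~\ref{thm:alg} are
$\lambda=n^{-1/12}$ and $m=n$, and the asserted rate is $n^{-1/24}$. For $m=n$
the estimator is
\[
 f_{D,D,\lambda}=\big(E_D[K_x\otimes K_x]+\lambda\big)^{-1}E_D[yK_x],
\]
where $K_x\otimes K_x$ is the operator $f\mapsto f(x)K_x$. Let
$n=n_i\to\infty$. The $x_t$ are independent and $n_{i-1}=\sqrt n$. So
Chebyshev's inequality, in the Hilbert--Schmidt norm and in $\HK$, gives
\[
 E_D[K_x\otimes K_x]=L_K+O_P(n^{-1/2}),\qquad
 E_D[yK_x]=\varepsilon_iL_K\chi_i+O_P(n^{-1/2}).
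\]
By the resolvent identity,
$\|f_{D,D,\lambda}-\varepsilon_i(L_K+\lambda)^{-1}L_K\chi_i\|_K
=O_P(\lambda^{-2}n^{-1/2})=O_P(n^{-1/3})$. Finally,
$L_K\phi_i=\sigma_i\phi_i/2$, $\langle\chi_i,\phi_i\rangle_\rho=2/\pi$ and
$\|\phi_i\|_\rho\le1$. Taking the inner product with $\phi_i$, we find
\[
 \|f_{D,D,\lambda}-f_\rho\|_\rho
 \ge\frac2\pi\,\frac{\sigma_i}{\sigma_i+2\lambda}-O_P(n^{-1/3})
 \ge\frac2{3\pi}\,n^{-1/36}-O_P(n^{-1/3}).
\]
This exceeds any fixed multiple of $n^{-1/24}$ with probability tending to one.
\end{proof}

\end{document}
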